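\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\N}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Rad}{\mathfrak R^{\mathrm{ad}}_T}
\newcommand{\Rob}{\mathfrak R^{\mathrm{ob}}_T}
\newcommand{\Est}{\mathrm{Est}_T}
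\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sign}{sign}

\title{Nearly Minimax-Optimal Regret for Contextual Bandits with\\
Convex Reward Classes and Adaptive Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider contextual bandits in which the mean reward belongs to an arbitrary convex class
and each menu of $K$ actions is chosen by an adaptive adversary. If online regression over the
class has cumulative squared error $\Est$ in $T$ rounds, the SquareCB reduction of
\citet{foster2020} has regret $O(\sqrt{KT\,\Est})$. For finite-dimensional linear classes,
\citet{jin2026} recently lowered the factor $K^{1/2}$ to $K^{1/4}$. We show that convexity
alone is enough to beat the square root, and that the optimal exponent is then $3/8$. Every
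convex class admits regret $\widetilde O(K^{3/8}\sqrt{T\,\Est})$, and some convex classes
require $\widetilde\Omega(K^{3/8}\sqrt{T\,\Est})$.

More precisely, a convex class with metric entropy $H$ at scale $\eps$ has minimax regret
$\widetilde O\big(K^{1/4}\sqrt{HT}+(KHT)^{3/8}(\eps T)^{1/4}+\eps T\big)$. The same bound holds
for the Bayesian regret of unmodified Thompson sampling, and $K$ can be replaced by the rank of
the menus. The upper bounds of \citet{jin2026} correspond to the case of negligible $\eps$.

It follows that, for every convex class, adaptive menus increase the minimax regret by at most
$\widetilde O(K^{3/8})$ over oblivious ones. We construct a convex class for which the increase
is $\widetilde\Omega(K^{1/3})$, so linear classes are not the worst case.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a contextual bandit problem, a learner is shown a menu of $K$ actions in each of $T$ rounds,
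plays one of them, and observes a noisy reward. The mean reward of action $z$ is $f(z)$, where
$f$ is an unknown member of a known class $\cF$. The menus are \emph{oblivious} if they are
fixed before play begins, and \emph{adaptive} if they may react to earlier actions and rewards.

The general method for adaptive menus is a reduction to online regression. Given a forecaster
with cumulative squared error $\Est$, SquareCB \citep{foster2020} has regret
$O(\sqrt{KT\,\Est})$. The quantity $\sqrt{T\,\Est}$ measures the difficulty of learning $f$,
and the factor $\sqrt K$ pays for exploration. The same factor appears in the bounds for EXP4
\citep{auer2002} and Thompson sampling \citep{zhang2022,neu2022}. For some finite classes it
is necessary \citep{agarwal2012}.

For $d$-dimensional linear classes it is not. \citet{jin2026} proved that their minimax regret
under adaptive menus is $\widetilde\Theta(K^{1/4}\sqrt{dT})$ for $K\le d$ and $T\ge d^2$,
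compared with $\widetilde\Theta(\sqrt{dT})$ under oblivious menus \citep{chu2011}. That proof
rests on ridge regression and elliptical potentials. Many other reward models share only
convexity with the linear model. Examples are norm balls of any kind, smoothness classes,
monotone or concave functions, and mixtures of base predictors. This raises two questions.
\begin{quote}
Does convexity alone reduce the cost of exploration below $\sqrt K$, and if so, to what?
Is $K^{1/4}$ the most that adaptive menus can cost?
\end{quote}

\begin{table}[t]
\centering
\caption{Regret under adaptive menus, omitting logarithmic factors. Here $H$ is the metric
entropy of the class at scale $\eps$.}\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
Method & Class & Regret Bound\\
\midrule
EXP4 on a net \citep{auer2002} & Any & $\sqrt{KHT}+\eps T$\\
SquareCB \citep{foster2020} & Any & $K^{1/2}\sqrt{T\,\Est}$\\
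Repair-IX and Repair-Geo \citep{jin2026} & Linear & $\min\{K,d\}^{1/4}\sqrt{dT}$\\
\midrule
Theorem~\ref{thm:upper} & Any convex & $K^{1/4}\sqrt{HT}+(KHT)^{3/8}(\eps T)^{1/4}+\eps T$\\
Lower Bound: Theorem~\ref{thm:lower} & Some convex & $(KHT)^{3/8}(\eps T)^{1/4}$\\
Theorem~\ref{thm:universal} & Any convex & $K^{3/8}\sqrt{T\,\Est}$\\
Lower Bound: Theorem~\ref{thm:lower} & Some convex & $K^{3/8}\sqrt{T\,\Est}$\\
\bottomrule
\end{tabular}
\end{table}

We settle the first question up to logarithmic factors and answer the second in the negative.
\begin{enumerate}
\item \textbf{The optimal exponent is $3/8$ (Theorems~\ref{thm:lower}
and~\ref{thm:universal}).} Every convex class has minimax regret
$\widetilde O(K^{3/8}\sqrt{T\,\Est})$ under adaptive menus. No assumption on its dimension,
smoothness or entropy is needed. The exponent cannot be lowered, even for oblivious menus.

\item \textbf{The rate in terms of entropy (Theorems~\ref{thm:lower} and~\ref{thm:upper}).}
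A convex class with entropy $H$ at scale $\eps$ has minimax regret
\[
\widetilde O\Big(K^{1/4}\sqrt{HT}+(KHT)^{3/8}(\eps T)^{1/4}+\eps T\Big).
\]
The middle term is tight throughout the range in which it dominates. The first term extends the
fourth-root bound of \citet{jin2026}. The proof also improves the $\sqrt{sdT}$ bound for
$s$-sparse linear bandits \citep{abbasi2012} to $s^{1/4}\sqrt{dT}$ when the menus have
polynomial size.

\item \textbf{The price of adaptivity (Theorems~\ref{thm:gap} and~\ref{thm:universal}).} For
every convex class, the ratio of adaptive to oblivious minimax regret is
$\widetilde O(K^{3/8})$. For a class with a group-sparsity constraint it is
$\widetilde\Omega(K^{1/3})$. We do not close the gap between these two exponents.
\end{enumerate}
Table~\ref{tab:comparison} summarizes the bounds. Our upper bounds are statistical. They come
from an analysis of Thompson sampling and the minimax theorem, and we make no claim of
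computational efficiency.

\section{Problem Setting}\label{sec:model}
Let $\cZ$ be a countable set of actions, and let $\cF$ be a class of functions
$\cZ\to[-\frac12,\frac12]$. An action may be a feature vector or a context--arm pair. Fix
$K,T\ge2$ and an unknown $f\in\cF$. Round $t\in[T]$ has three steps.
\begin{enumerate}
\item The environment displays a menu $(z_{t,1},\ldots,z_{t,K})\in\cZ^K$.
\item The learner selects $A_t\in[K]$ and plays $z_t:=z_{t,A_t}$.
\item The learner receives $Y_t\in[-1,1]$, whose conditional mean given the past is $f(z_t)$.
\end{enumerate}
Let $A_t^\star$ be the smallest index of a best action in the menu, and put
$z_t^\star:=z_{t,A_t^\star}$. The regret is
\[
R_T:=\sum_{t=1}^T\big(f(z_t^\star)-f(z_t)\big).
\]
We write $\Rad(\cF,K)$ for the minimax value of $\EE R_T$ when menus may depend on $f$ and on
the whole past. We write $\Rob(\cF,K)$ for the value when they are fixed in advance, possibly
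depending on $f$. A \emph{sign} is a random variable with values $\pm1$. Our lower bounds use
sign rewards, and Appendix~\ref{app:noise} treats Gaussian noise.

We assume that, for each rational $y\in[-\frac12,\frac12]$, the set $\cZ$ contains a
\emph{sure action} whose mean is $y$ under every $f$. These actions model outside options with
known payoffs. Adding them preserves convexity, metric entropy and regression error. They
matter only when we compare $\Rad$ with $\Rob$.

\paragraph{Measures of complexity.}
In online regression, a forecaster sees $z_t$, predicts $\widehat y_t$, and then observes a
sign with mean $f(z_t)$. Let $\Est(\cF)$ be the minimax value of
$\EE\sum_t(\widehat y_t-f(z_t))^2$ over $f\in\cF$ and fixed input sequences. It is at most the
square-loss regret of any online regression oracle for $\cF$.

The \emph{rank} $r$ is the largest dimension, over all menus, of the span of the vectors
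$(f(z_1),\ldots,f(z_K))$ for $f\in\cF$. Always $1\le r\le K$, and $r\le d+1$ for a
$d$-dimensional linear class.

\begin{definition}[Code]\label{def:code}
An \emph{$(\eps,H)$-code} for $\cF$ assigns to each $f\in\cF$ and each sequence
$z_1,\ldots,z_i$ with $i\le(KT)^2$ a value $c_i=c(f;z_{1:i})$ such that $|c_i-f(z_i)|\le\eps$.
We require discrete probability kernels $Q$, not depending on $f$, such that
\[
\sum_i-\log Q(c_i\mid z_{1:i},c_{1:i-1})\le H
\qquad\text{for every $f$ and every sequence.}
\]
\end{definition}
An $\eps$-net of size $N$ in the supremum norm gives an $(\eps,\log N)$-code: report the
values of a fixed nearest element, and let $Q$ be the law of the values of a uniformly random
element. Codes can also exist for classes with no finite net (Lemma~\ref{lem:code}).

\section{High Level Ideas}\label{sec:outline}
A convex class contains the average of any $k$ of its members. If the class is small, such
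averages have short descriptions, and the upper bound shares one description among $k$
learners. The lower bound builds a hard class whose averages have descriptions as short as
possible.

\subsection{Lower Bounds}
\paragraph{A hard class with a small convex hull.}
Place a $K$-armed bandit with gap $\Delta$ at every node of a $K$-ary tree of depth $n$. The
good arm at a node leads to the next node, so a reward function corresponds to a path.
Following the path with $\Delta\asymp\sqrt{Kn/T}$ forces regret of order $\sqrt{KnT}$.

We are free to choose the values off the path. If they are zero, a mixture can put visible
weight on $\Delta/\eps$ unrelated paths, and the hull has entropy about $n\Delta/\eps$. We
instead use inner products of nearly orthogonal vectors, with coherence $\mu$ and dimension
about $\mu^{-2}$. Each function is then a low-dimensional linear function plus a correction of
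size $\mu\Delta$ along its own path. At scale $\eps\asymp\mu^3\Delta$, only corrections with
mixture weight above $\mu^2$ are visible. Both parts now have entropy about
$n\mu^{-2}\asymp n(\Delta/\eps)^{2/3}$. This equals $T\eps^2$ when $\Delta/\eps\asymp K^{3/8}$.

\paragraph{Hiding the relevant group.}
For the adaptivity gap, we divide the actions into $K$ groups, only one of which has nonzero
rewards. In each group, the adversary displays a feature orthogonal to the learner's posterior
mean for that group. Every reward is then a fair coin, so the learner never finds the relevant
group. An oblivious adversary cannot do this, because the learner can discover the groups
with large rewards by testing a few random coordinates. That adversary does best by spreading
its budget over about $K^{1/3}$ groups, which makes the rewards smaller by the same factor.

\subsection{Upper Bounds}
Suppose that an advisor who knows $f$ supplies an estimate and an error width for each
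displayed action. If the advice carries $I$ nats of information, Thompson sampling has regret
at most about $\sqrt{KTI}$ plus the total width of the actions it plays. It does not need to
see the advice. Naming a point of a net gives $I=H$ and the usual bound. The insight of
\citet{jin2026} is that, for linear classes, wider intervals can be obtained from much shorter
advice. We obtain such advice from convexity.

Imagine $k$ independent runs of the whole interaction. The average of their reward functions
lies in $\cF$, so it can be described with $H$ nats. This one description serves all $k$ runs,
at a cost of $H/k$ each. To a given run it reveals $f+S$ up to an error $k\eps$, where $S$ is
the sum of the other $k-1$ functions.

It remains to remove $S$. Since $S$ is independent of the run, the adversary cannot aim its
menus at the errors in an estimate of $S$. The advisor therefore supplies fictitious
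observations of $S$ at the played actions, with noise level $\rho$. These yield widths that
sum to about $\rho\sqrt{HT}+k\eps T$. The observations carry little information, because their
means are already known up to $k\eps$ and the learner's own prediction error. Their total cost
is about $(H+k^2\eps^2T)/\rho^2$. Up to logarithms, the regret is thus at most
\[
k\eps T+\rho\sqrt{HT}+\sqrt{KT\Big(\frac Hk+\frac{H+k^2\eps^2T}{\rho^2}\Big)}.
\]
For negligible $\eps$, take $k=K^{1/2}$ and $\rho=K^{1/4}$. At the scale $T\eps^2=H$ that
governs regression, take $k=K^{1/4}$ and $\rho=K^{3/8}$.

\section{Lower Bounds}\label{sec:lower}
Throughout, $c$ and $C$ denote positive universal constants.

\begin{theorem}[Lower bound for convex classes]\label{thm:lower}
Let $n\ge K^2$ and $h\ge K$ be integers, let $T=nh$, and let $K^{-1/4}\le\mu\le1$. Put
$\eps=\frac12\mu^3\sqrt{Kn/T}$ and $H=Cn\mu^{-2}\log^2K$. There is a convex class $\cF$ that
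has an $\eps$-net of size at most $e^H$ in the supremum norm and satisfies
\begin{equation}\label{eq:lower-entropy}
\Rob(\cF,K)\ge\frac{\sqrt{KnT}}{16}\ge\frac{c\,(KHT)^{3/8}(\eps T)^{1/4}}{\log K}.
\end{equation}
For $\mu=K^{-1/8}$, this class satisfies
\begin{equation}\label{eq:lower-regression}
\Rob(\cF,K)\ge\frac{c\,K^{3/8}}{\log K}\sqrt{T\,\Est(\cF)}.
\end{equation}
\end{theorem}
As $\mu$ varies, $T\eps^2/H$ ranges from $1/K$ to $K$, up to logarithmic factors. This is the
range in which $(KHT)^{3/8}(\eps T)^{1/4}$ exceeds both $K^{1/4}\sqrt{HT}$ and $\eps T$.

\begin{theorem}[Oblivious and adaptive menus]\label{thm:gap}
Let $n\ge K^4$ and $s\ge1$ be integers, and let $T=nKs^2$. There is a convex class $\cF$ with
\[
\Rad(\cF,K)\ge cK^{1/2}\sqrt{nT}
\qquad\text{and}\qquad
\Rob(\cF,K)\le CK^{1/6}\sqrt{nT}\,\log^2T.
\]
\end{theorem}
When $T$ is polynomial in $K$, adaptivity therefore costs a factor
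$\widetilde\Omega(K^{1/3})$. This exceeds the factor $K^{1/4}$ found by \citet{jin2026} for the
Euclidean ball. Both theorems are proved in Appendix~\ref{app:lower}.

\section{Algorithm and Upper Bounds}\label{sec:algorithm}
A \emph{simple environment} consists of a function $f\in\cF$ and a deterministic rule that
maps the past action indices and rewards to the next menu. Its rewards are signs with mean
$f(z_t)$. A \emph{prior} is a finitely supported distribution on simple environments. By the
minimax theorem (Lemma~\ref{lem:duality}), it suffices to bound the Bayesian regret under each
prior. We use Thompson sampling without modification. The auxiliary runs and the advice
appear only in its analysis.

\begin{algorithm}[H]
\caption{Thompson sampling with adaptive menus}\label{alg:ts}
\begin{algorithmic}[1]
\Require A prior on simple environments
\For{$t=1,\ldots,T$}
\State Observe the menu, and let $\cH_t$ be the history including this menu
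\State Sample $A_t$ from the posterior law $\PP(A_t^\star=\cdot\mid\cH_t)$
\State Play $z_{t,A_t}$ and observe $Y_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Bound in Terms of Entropy}
\begin{theorem}[Upper bound for convex classes]\label{thm:upper}
Let $\cF$ be a convex class with an $(\eps,H)$-code, where $H\ge1$, and put
$\kappa=r\log(KT)$. Then
\begin{equation}\label{eq:upper}
\Rad(\cF,K)\le C\Big(\kappa^{1/4}\sqrt{HT}+(\kappa HT)^{3/8}(\eps T)^{1/4}+\eps T\Big).
\end{equation}
The Bayesian regret of Algorithm~\ref{alg:ts} satisfies the same bound under every prior.
\end{theorem}
The proof is in Appendix~\ref{app:upper}. \textbf{Comparison with previous work:}
The standard bound is $\sqrt{KHT}+\eps T$, and \eqref{eq:upper} improves on it whenever
$T\eps^2\ll KH$. For entropy $\eps^{-q}$, the standard bound with the best $\eps$ is
$K^{1/(2+q)}T^{(1+q)/(2+q)}$. For $q<2/3$, taking $\eps=(KT)^{-1/(2+q)}$ in \eqref{eq:upper}
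lowers the exponent of $K$ to $(2+3q)/(8+4q)$.

The same proof gives the following bound for linear rewards, with or without sparsity.
\begin{corollary}[Linear and sparse linear rewards]\label{cor:linear}
Let the actions other than the sure actions lie in the unit ball of $\RR^d$. Let $\cF_s$
consist of the functions $\ip{z}{\theta}$, where $\|\theta\|_2\le\frac12$ and $\theta$ has at
most $s$ nonzero entries. If $1\le s\le d$ and $\log K\le d$, then
\[
\Rad(\cF_s,K)\le C\Big(\sqrt d+\big[sd\min\{K,d\}\log(KT)\big]^{1/4}\Big)\sqrt{T\log(dT)}.
\]
\end{corollary}
For $s=d$, these are the rates of \citet{jin2026} for both small and large menus. For $K$
polynomial in $d$, the bound is $\widetilde O(s^{1/4}\sqrt{dT})$. Earlier work gives
$\widetilde O(\sqrt{sdT})$ for menus of any size \citep{abbasi2012,jin2024}.

\subsection{The Bound in Terms of Regression and Oblivious Regret}
\begin{theorem}[The exponent $3/8$]\label{thm:universal}
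For every convex class $\cF$,
\begin{equation}\label{eq:universal}
\Rad(\cF,K)\le C\,r^{3/8}\log^{5/4}(KT)\,
\min\Big\{\sqrt{T\,\Est(\cF)},\ \Rob(\cF,2)\Big\}.
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:upper}. \textbf{Comparison with previous work:}
Since $r\le K$, the first bound improves that of SquareCB by $K^{1/8}$ for every convex class,
up to logarithmic factors. It is optimal by \eqref{eq:lower-regression}. Since
$\Rob(\cF,2)\le\Rob(\cF,K)$, the second bound shows that every guarantee for oblivious menus
yields one for adaptive menus, at a cost of $\widetilde O(K^{3/8})$.

\section{Conclusion and Open Problems}\label{sec:conclusion}
For convex reward classes, contextual bandits with adaptive menus are harder than online
regression by a factor of at most $K^{3/8}$, up to logarithms, and this factor is attained.
The exponent lies halfway between the $1/4$ of linear classes and the $1/2$ of arbitrary ones.

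Two questions remain. The largest price of adaptivity over convex classes lies between
$K^{1/3}$ and $K^{3/8}$, and we do not know its exponent. We also do not know whether the rate
in Theorem~\ref{thm:universal} can be reached with polynomially many calls to a regression
oracle.

\clearpage
\appendix
\section{Related Work}\label{app:related}
\paragraph{Linear classes.}
The closest work is \citet{jin2026}. We take from it the plan of trading the width of
confidence intervals against the length of a description, and of charging the widths to the
played actions. Our description is different: it encodes averages of independent runs, where
that paper encodes corrections to a ridge estimate. Lower bounds built from a succession of
independent bandit problems go back to \citet{abe1999}. Nearly orthogonal vectors were used in
lower bounds for misspecified linear models by \citet{du2020} and \citet{lattimore2020}. We
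place the misspecification on a tree so that the convex hull stays small.

\paragraph{Information-theoretic analysis.}
\citet{russo2016} bounded the regret of Thompson sampling by the information it acquires, and
\citet{dong2018} measured this information with respect to a compressed target.
\citet{zhang2022} and \citet{neu2022} treated adversarial contexts. Inequality
\eqref{eq:decoupling} below is the decoupling step in these works. The passage from Bayesian
to minimax regret follows \citet{bubeck2015} and \citet{lattimore2019}.

\paragraph{Sketches and sequential covers.}
We recover one function from several sums by taking a median, as in the CountSketch of
\citet{charikar2002}. The code in Lemma~\ref{lem:code} uses the standard optimal algorithm of
\citet{littlestone1988}, in a real-valued form close to that of \citet{rakhlin2015}. The
coloring argument for trees in the same proof appears in \citet{alon2019}.

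\section{Proof of the Lower Bounds}\label{app:lower}
\subsection{Key Technical Lemmas}
\paragraph{The tree class.}
Use the parameters of Theorem~\ref{thm:lower}. Set $\Delta=\frac14\sqrt{K/h}\le\frac14$, so
that $\eps=2\mu^3\Delta$, and set $m=\lceil4\mu^{-2}\log(2K)\rceil$. Choose unit vectors
$u_1,\ldots,u_K\in\RR^m$ with $|\ip{u_a}{u_b}|\le\mu$ for $a\ne b$. Normalized random sign
vectors have this property with positive probability, by Hoeffding's inequality.

Apart from the sure actions, the actions are the strings $va$ with $v\in[K]^{i-1}$, $a\in[K]$
and $i\in[n]$. For a path $w\in[K]^n$, define
\begin{equation}\label{eq:tree}
f_w(va):=\begin{cases}
\Delta\,\1_{\{a=w_i\}},&v=w_{1:i-1},\\
\Delta\,\ip{u_a}{u_{w_i}},&\text{otherwise.}
\end{cases}
\end{equation}
Let $\cF_{\rm tree}$ be the convex hull of these functions.

\begin{lemma}\label{lem:tree-regret}
$\Rob(\cF_{\rm tree},K)\ge\Delta T/4$.
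\end{lemma}
\begin{lemma}\label{lem:tree-net}
$\cF_{\rm tree}$ has an $\eps$-net in the supremum norm of size at most
$\exp(Cn\mu^{-2}\log^2K)$.
\end{lemma}

\paragraph{The group class.}
Use the parameters of Theorem~\ref{thm:gap}, and set $\sigma=1/(8s)$. Apart from the sure
actions, the actions are the triples $(i,j,u)$ with $i\in[K]$, $j\in[n]$, $u\in\mathbb Q^2$ and
$\|u\|_2\le1$. We call $i$ the \emph{group} of the action and $(i,j)$ its \emph{plane}. The
convex class $\cF_{\rm group}$ consists of the functions
\begin{equation}\label{eq:group}
f(i,j,u)=\ip{u}{\theta_{ij}},\qquad\text{where}\quad
\sum_{i=1}^K\max_{j\in[n]}\|\theta_{ij}\|_2\le\sigma.
\end{equation}
\begin{lemma}\label{lem:group-adaptive}
$\Rad(\cF_{\rm group},K)\ge\sigma T/32$.
\end{lemma}
\begin{lemma}\label{lem:group-oblivious}
$\Rob(\cF_{\rm group},K)\le CK^{-1/3}\sigma T\log^2T$.
\end{lemma}

\subsection{Proof of Theorems~\ref{thm:lower} and~\ref{thm:gap}}
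\begin{proof}
For the tree class, $\Delta T=\sqrt{KnT}/4$. Also
$(KHT)^{3/8}(\eps T)^{1/4}\le C\sqrt{KnT}\log^{3/4}K$, because the powers of $\mu$ cancel.
Lemmas~\ref{lem:tree-regret} and~\ref{lem:tree-net} therefore give \eqref{eq:lower-entropy}.

Exponential weights over $N$ bounded experts has square-loss regret $O(\log N)$
\citep[Chapter~3]{cesa2006}. Applying it to the net and taking expectations gives
$\Est\le CH+T\eps^2$. For $\mu=K^{-1/8}$, we have $T\eps^2=nK^{1/4}/4$. Hence
$\sqrt{T\,\Est}\le CK^{1/8}\sqrt{nT}\log K$, which proves \eqref{eq:lower-regression}.

For the group class, $\sigma T=\sqrt{KnT}/8$. Theorem~\ref{thm:gap} follows from
Lemmas~\ref{lem:group-adaptive} and~\ref{lem:group-oblivious}.
\end{proof}

\section{Proofs of the Lower Bound Lemmas}\label{app:lower-lemmas}
If $P$ and $P'$ are the laws of signs with means $x,x'\in[-\frac12,\frac12]$, then Pinsker's
inequality and the $\chi^2$ bound give
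\begin{equation}\label{eq:sign-kl}
\tfrac12(x-x')^2\le\KL(P\|P')\le\tfrac43(x-x')^2.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:tree-regret}}
\begin{proof}
Draw $w$ uniformly. In phase $i\in[n]$, display the $K$ children of $w_{1:i-1}$ for $h$ rounds.
These menus are oblivious. The earlier rewards and the current menu depend on $w$ only through
$w_{1:i-1}$, so $w_i$ is uniform given the learner's view at the start of the phase.

Condition on that view. Let $P_a$ be the law of the phase when $w_i=a$, and let $P_0$ be its
law when all means are zero. If $N_a$ counts the plays of child $a$, then
$\KL(P_0\|P_a)\le\frac43\Delta^2\EE_0N_a$. By Pinsker's and Jensen's inequalities,
\[
\frac1K\sum_a\EE_aN_a\le\frac hK+h\sqrt{\frac{2\Delta^2h}{3K}}
\le\frac h2+\frac h{\sqrt{24}}\le\frac{3h}4.
\]
Each phase therefore has expected regret at least $\Delta h/4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tree-net}}
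\begin{proof}
Write $f=\EE_{w\sim\pi}f_w$. Let $\pi(v)$ be the probability that $w$ begins with $v$, and let
$\theta_i=\EE_\pi u_{w_i}$. For $v\in[K]^{i-1}$, definition \eqref{eq:tree} gives
\begin{equation}\label{eq:tree-split}
\frac{f(va)}\Delta=\ip{u_a}{\theta_i}-\sum_{b\ne a}\pi(vb)\ip{u_a}{u_b}.
\end{equation}
Replace each $\theta_i$ by a nearest point of a $\mu^3$-net of the unit ball. There are at most
$(3/\mu^3)^{mn}$ outcomes.

Call $v$ \emph{heavy} if $\pi(v)>\mu^2$. Replace $\pi(vb)$ by
$\widetilde\pi(vb):=K^{-2}\lfloor K^2\pi(vb)\rfloor$ if $v$ is heavy, and by
$\widetilde\pi(vb):=0$ otherwise. The sum in \eqref{eq:tree-split} changes by at most
$1/K\le\mu^3$ in the first case, and by at most $\mu\pi(v)\le\mu^3$ in the second. The total
error in $f$ is thus at most $2\mu^3\Delta=\eps$.

It remains to count the functions $\widetilde\pi$. A nonempty heavy string has a heavy parent
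and mass above $K^{-2}$, so $\widetilde\pi$ is nonzero on it. Hence the support of
$\widetilde\pi$ forms a tree together with the root. It has at most $\mu^{-2}$ heavy strings at
each depth. Its other strings are leaves, so none is a prefix of another. Each has mass at
least $K^{-2}$, and so there are at most $K^2$ of them. The tree therefore has at most
$n\mu^{-2}+K^2\le2n\mu^{-2}$ edges.

There are at most $4^e$ ordered trees with $e$ edges. Each edge carries one of $K$ letters and
one of $K^2$ values. The logarithm of the size of the net is therefore at most
\[
mn\log(3/\mu^3)+2n\mu^{-2}\log(4K^3)+\log2\le Cn\mu^{-2}\log^2K.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:group-adaptive}}
\begin{proof}
Draw $I$ uniformly from $[K]$. Draw $\theta_{I1},\ldots,\theta_{In}$ independently and
uniformly from the four corners $\{\pm\sigma/2\}^2$, and set $\theta_{ij}=0$ for $i\ne I$. The
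game has $n$ phases of $h=Ks^2=K/(64\sigma^2)$ rounds each.

During phase $j$, let $p^i$ be the current posterior law of $\theta_{ij}$ given the history and
the event $I=i$. The menu consists of the actions $(i,j,u^i)$ for $i\in[K]$, where
$\|u^i\|_1=1$ and $u^i$ is orthogonal to the mean of $p^i$. We choose $u^i$ by a fixed rule.
It can be taken rational, since $p^i$ is rational by induction.

Given $I$ and the history, every displayed action has expected reward zero. All rewards are
therefore fair signs, the history is independent of $I$, and the learner's expected reward is
zero. When group $i$ is played, Bayes' rule reads
\[
p^i(\vartheta)\leftarrow p^i(\vartheta)\big(1+Y_t\ip{u^i}{\vartheta}\big).
\]
Otherwise $p^i$ does not change. Thus $p^i$ is a martingale in $\RR^4$ that starts each phase
at the uniform vector $p_0$, and its increments have norm at most $\sigma/2$. Since $I$ is
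uniform and independent of the history, at every round of the phase
\[
\EE\|p^I-p_0\|_2^2\le\frac{\sigma^2}4\cdot\frac hK=\frac1{256}.
\]
With probability at least $3/4$, every corner has mass at least $1/8$ under $p^I$. One corner
gives the action $(I,j,u^I)$ mean $\sigma/2$. The other groups have mean zero, so the best mean
in the menu is never negative. Its expectation is at least
$\frac34\cdot\frac18\cdot\frac\sigma2\ge\sigma/32$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:group-oblivious}}
\begin{proof}
Put $\alpha=K^{1/3}$ and $\eta=\sigma/\alpha$, so that $n\alpha/\eta=64\eta T$. Call group $i$
\emph{heavy} if $\max_j\|\theta_{ij}\|_2>\eta$. There are at most $\alpha$ heavy groups. Fix
$f$ and the menus. If a menu has a sure action of value at least $\sigma$, the learner plays
the best sure action and has no regret. We discard these rounds. In the others, every action
that is not sure has regret at most $2\sigma$.

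\textbf{Confidence intervals.}
In each plane, run ridge regression with the matrix $V=I_2+\sum uu^\top$ over its past plays.
Let $\widehat f(z)$ be the estimate at an action $z=(i,j,u)$, and let
$w(z)=C\sqrt{\log T}\,\|u\|_{V^{-1}}$ be its width. By \citet[Theorem~2]{abbasi2011} and a
union bound over the $nK\le T$ planes, with probability at least $1-1/T$ we have
$|\widehat f-f|\le w$ at all times. We work on this event. Its complement contributes at most
$1\le C\eta T$. By the elliptical potential lemma in dimension two, the squared widths of the
plays in any one plane sum to at most $\Gamma:=C\log^2T$.

\textbf{The policy.}
At the start, make each plane a \emph{scout} independently with probability $\pi=K^{-2}$. Call
a plane \emph{frequent} once it has appeared in more than $KT/n$ menus. At most $n$ planes
become frequent. In each round, first \emph{flag} permanently every group that has a displayed
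action with $|\widehat f|>w+\eta$. Only heavy groups are flagged. Then apply the first rule
that fits.
\begin{enumerate}[nosep]
\item If some displayed action in a scout plane has $w>\eta$, play the widest such action.
\item If some displayed action in a frequent plane has $w>\eta$, play it.
\item Play an action with the largest index. The index is $\widehat f+w$ in flagged groups,
zero in unflagged groups, and the known mean for sure actions.
\end{enumerate}
Each plane is played at most $\Gamma/\eta^2$ times under rules 1 and 2. The expected number of
planes involved is at most $\pi nK+n\le2n$. These rounds contribute at most
$4n\sigma\Gamma/\eta^2=256\,\Gamma\eta T$.

Call an action \emph{large} if $|f|>3\eta$. Let $a_t$ be the largest value of $|f|$ over the
displayed large actions in unflagged groups, or zero if there is none. Under rule 3, the
regret is at most $6\eta+2a_t$, plus $2w(z_t)$ if $z_t$ is in a flagged group. There are at
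most $\alpha n$ planes in flagged groups, so these widths sum to at most
$\sqrt{T\alpha n\Gamma}=8\sqrt\Gamma\,\eta T$. It remains to bound the expected sum of $a_t$
over the rounds that use rule 3.

\textbf{Large actions in unflagged groups.}
A displayed action in an unflagged group has $|f|\le2w+\eta$. If it is large, then
\begin{equation}\label{eq:wide}
w>|f|/3>\eta.
\end{equation}
When rule 3 is used, its plane is therefore not frequent.

For a plane $P$, let $a_t(P)$ be the largest value of $|f|$ over its displayed large actions,
or zero if there is none. This sequence is deterministic, and it vanishes outside heavy groups.
Say that $P$ \emph{matures} in the first round $\tau$ with
$\sum_{t\le\tau}a_t(P)\ge8\Gamma/\eta$. The contributions of all planes up to and including
their maturity, if any, total at most $\alpha n(8\Gamma/\eta+1)\le C\Gamma\eta T$.

For the later contributions, fix a heavy group and order its maturing planes by their maturity
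times. Let $P$ be the first scout in this order. The expected number of planes before $P$ is at
most $1/\pi$, where we count all of them if there is no scout. Each contributes at most
$\sigma KT/n$ before it becomes frequent. Their expected total is at most
$\sigma TK^3/n\le\sigma T/K$.

Now condition on $P$, and let $\tau$ be its maturity time. Every other plane is a scout with
conditional probability at most $\pi$. By Markov's inequality, with probability at least
$1-2K\pi$, at least half of $\sum_{t\le\tau}a_t(P)$ comes from rounds that display no other
scout. Suppose that this happens and that the group is still unflagged in round $\tau$. In
each of those rounds with $a_t(P)>0$, rule 1 and \eqref{eq:wide} force a play in $P$ with
$w^2>\eta a_t(P)/3$. These squared widths sum to more than $4\Gamma/3$, which is impossible.
Hence the group is flagged by round $\tau$, and neither $P$ nor any later plane contributes
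after its maturity. The exceptional event costs at most $2K\pi\sigma T=2\sigma T/K$.

Summing over the heavy groups gives $3\alpha\sigma T/K\le3\eta T$. The total expected regret is
at most $C\Gamma\eta T$.
\end{proof}

\section{Proof of the Upper Bounds}\label{app:upper}
\subsection{Key Technical Lemmas}
The lemmas below are proved in Appendix~\ref{app:upper-lemmas}. For a run of
Algorithm~\ref{alg:ts}, write $\bar f_t:=\EE[f\mid\cH_t]$ and
\[
V_T:=\sum_{t=1}^T\EE\big(f(z_t)-\bar f_t(z_t)\big)^2.
\]

\begin{lemma}[Duality]\label{lem:duality}
For any class $\cF$, the value $\Rad(\cF,K)$ is at most the supremum over priors of the
Bayesian regret of Algorithm~\ref{alg:ts}.
\end{lemma}

\begin{lemma}[Prediction error]\label{lem:variance}
If the functions in the support of the prior have an $(\eps,H)$-code, then $V_T\le2H+T\eps^2$.
\end{lemma}

\begin{lemma}[Averaging bound]\label{lem:main}
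Let $k\ge2$ be an integer, let $\rho\ge1$, and put $L=\lceil8\log(KT)\rceil$. Let $\cF$ be
convex, with an $(\eps,H)$-code for sequences of length $kKT$. Under every prior,
Algorithm~\ref{alg:ts} satisfies
\begin{equation}\label{eq:main}
\EE R_T\le34\big(k\eps T+\rho\sqrt{HT}\big)+2
+\sqrt{2rLT\Big(\frac Hk+\frac{V_T+k^2\eps^2T}{\rho^2}\Big)}.
\end{equation}
\end{lemma}

For Theorem~\ref{thm:universal}, we use a problem that is easier than both benchmarks. In the
\emph{threshold game}, each menu consists of an action and a sure action, both fixed in
advance. The learner chooses one. Whatever it chose, it then observes a sign reward of the
first action. Let $B_T$ be the minimax regret of this game. Then
\begin{equation}\label{eq:threshold}
B_T\le\min\big\{\sqrt{T\,\Est(\cF)},\ \Rob(\cF,2)\big\}.
\end{equation}
Indeed, comparing a forecast with the sure payoff loses at most the forecast error in each
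round. The learner also has enough feedback to simulate any bandit policy.

\begin{lemma}[Codes from the threshold game]\label{lem:code}
Let $\cF$ be convex, and suppose that $\max\{200B_T/T,\,T^{-1/2}\}\le\eps\le1/4$. Then $\cF$
has a $(4\eps,H)$-code with $H=CT\eps^2\log^2(KT)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:linear}}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\delta=\eps\sqrt{T/H}$, and let $\delta'$ be the point of $[\kappa^{-1/2},\kappa^{1/2}]$
nearest to $\delta$. Set
\[
k_0=\kappa^{1/4}\delta'^{-1/2},\qquad k=1+\lceil k_0\rceil,\qquad
\rho=\kappa^{3/8}\delta'^{1/4}.
\]
Then $1\le k_0\le\sqrt\kappa$, so $k\le3k_0$ and $k\le\sqrt\kappa+2\le KT$. Also
$\kappa^{1/4}\le\rho\le\kappa^{1/2}$. By Lemmas~\ref{lem:variance} and~\ref{lem:main},
\[
\frac{\EE R_T}{\sqrt{HT}}\le C\Big(\rho+\sqrt{\frac\kappa{k_0}}+\frac{\sqrt\kappa}\rho
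+k_0\delta+\frac{\sqrt\kappa\,k_0\delta}\rho\Big).
\]
The second term equals $\rho$, and the third is at most $\rho$. The last term equals
$\rho\delta/\delta'$ and dominates the fourth. If $\delta\le\sqrt\kappa$, the right-hand side
is at most $C\rho\le C(\kappa^{1/4}+\kappa^{3/8}\delta^{1/4})$. Otherwise
$\rho=\delta'<\delta$, and it is at most $C\delta$. Multiplying by $\sqrt{HT}$ gives the
Bayesian bound. Lemma~\ref{lem:duality} then gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Fix a prior for $\cF_s$, and apply Lemma~\ref{lem:main} to the convex class
$\cF_d\supseteq\cF_s$. Its rank is at most $\min\{K,d+1\}$. Take $k=1+\lceil\kappa\rceil$ and
$\eps=1/(k\sqrt T)$. Since $\log K\le d$, Euclidean nets give codes of unlimited length with
$H=Cd\log(dT)$ for $\cF_d$ and $H_0=Cs\log(dT)$ for $\cF_s$. By Lemma~\ref{lem:variance},
$V_T\le2H_0+1$. Thus \eqref{eq:main} is at most $C(\rho\sqrt{HT}+\sqrt{\kappa H_0T}/\rho)$.
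Take $\rho=\max\{1,(\kappa H_0/H)^{1/4}\}$ and apply Lemma~\ref{lem:duality}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}
\begin{proof}
Let $\eps=\max\{200B_T/T,\,T^{-1/2}\}$. If $\eps>1/4$, then $\Rad\le T\le4\eps T$. Otherwise,
apply Theorem~\ref{thm:upper} to the code of Lemma~\ref{lem:code}. In both cases,
\begin{equation}\label{eq:with-root}
\Rad(\cF,K)\le Cr^{3/8}\log^{5/4}(KT)\,\big(B_T+\sqrt T\big).
\end{equation}

To remove the term $\sqrt T$, let $D$ be the diameter of $\cF$ in the supremum norm. By
convexity, two members of $\cF$ differ at some action by exactly
$g=\frac12\min\{D,T^{-1/2}\}$. Display this action in every round, against a sure payoff near
the midpoint of the two values. By \eqref{eq:sign-kl}, the two reward sequences have divergence
at most $1/3$, so Pinsker's inequality gives $B_T\ge cgT$.

If $D\ge T^{-1/2}$, then $\sqrt T\le CB_T$ in \eqref{eq:with-root}. Otherwise, playing greedily
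for any fixed member of $\cF$ has regret at most $2DT\le CB_T$. The theorem now follows from
\eqref{eq:threshold}.
\end{proof}

\section{Proofs of the Upper Bound Lemmas}\label{app:upper-lemmas}
\subsection{An Information Inequality}
Let $\Theta$ be a hidden random variable with finitely many values. Consider a finite sequence
of further random variables, each labeled \emph{public} or \emph{private}. Assume that each
public variable is conditionally independent of the earlier private ones, given $\Theta$ and
the earlier public ones. The \emph{gain} of a public variable $X$ is the conditional mutual
information
\[
I(X;\text{earlier private variables}\mid\text{earlier public variables}).
\]
For each private variable $M$, choose a reference law $Q_M$ that may depend on all earlier
variables but not on $\Theta$. The \emph{cost} of $M$ is $\EE\KL(P_M\|Q_M)$, where $P_M$ is the
law of $M$ given $\Theta$ and all earlier variables.

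\begin{lemma}\label{lem:information}
The sum of the gains is at most the sum of the costs.
\end{lemma}
\begin{proof}
Let $U$ and $W$ collect the private and public variables so far, and put
$\Psi=I(\Theta;U\mid W)$. Initially $\Psi=0$, and always $\Psi\ge0$. A private variable $M$
increases $\Psi$ by $I(\Theta;M\mid U,W)$, which is at most its cost. For a public variable
$X$, conditional independence and the chain rule give
\[
I(\Theta;U\mid W)=I(\Theta,X;U\mid W)=I(X;U\mid W)+I(\Theta;U\mid W,X).
\]
Thus $X$ decreases $\Psi$ by exactly its gain.
\end{proof}
Suppose that the private variables include the successive code values of a function determined
by $\Theta$, on actions that are already public. With the kernels of
Definition~\ref{def:code} as reference laws, these values have total cost at most $H$.

\subsection{Proof of Lemma~\ref{lem:duality}}
\begin{proof}
Let the learner replace each reward $Y_t$ by a random sign with mean $Y_t$ and keep only this
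sign. Given the learner's past and its action, the sign has mean $f(z_t)$. Under any
environment, the conditional law of the next menu given the learner's past does not depend on
the policy. Sampling these conditional laws in advance represents the environment as a mixture
of simple ones. It therefore suffices to consider simple environments.

The learner has countably many histories, so its deterministic policies form a compact
metrizable product space. The regret against a simple environment depends on finitely many
coordinates of the policy, and hence is continuous. The distributions over policies form a
weakly compact convex set, and the priors form a convex set. Expected regret is bilinear and
separately continuous on these two sets. Sion's theorem \citep{sion1958} therefore allows us
to exchange the minimum over randomized policies with the supremum over priors. For each prior,
Algorithm~\ref{alg:ts} is one such policy.
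\end{proof}

\subsection{Proof of Lemma~\ref{lem:variance}}
\begin{proof}
Let $\Theta$ be the environment. The menus, actions and rewards are public. Between $A_t$ and
$Y_t$, insert the private variable $c(f;z_{1:t})$. Let $m_t$ be the mean of $f(z_t)$ given all
variables before $Y_t$. Since the code value is within $\eps$ of $f(z_t)$, we have
$\EE(f(z_t)-m_t)^2\le\eps^2$. By \eqref{eq:sign-kl}, $\EE(m_t-\bar f_t(z_t))^2$ is at most
twice the gain of $Y_t$. These two errors are orthogonal. Summing over $t$ and applying
Lemma~\ref{lem:information} proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}
\subsubsection{Predicting an independent sum}
Fix a prior. Let $S$ be the sum of the reward functions of $k-1$ independent draws from it. For
a deterministic sequence $z_1,\ldots,z_T$, let $O_t=S(z_t)+\rho\xi_t$, where the $\xi_t$ are
independent standard Gaussians. Let $S'_t$ be a fresh sample from the posterior of $S$ given
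$O_{1:t-1}$. Define
\begin{equation}\label{eq:width}
w_t(z):=\EE\min\{1,|S(z)-S'_t(z)|\}.
\end{equation}
This is a deterministic function of $z$ and $z_{1:t-1}$.

\begin{lemma}\label{lem:width}
Every sequence satisfies $\sum_{t=1}^Tw_t(z_t)\le4k\eps T+3\rho\sqrt{2HT}$.
\end{lemma}
\begin{proof}
By convexity, $S/(k-1)\in\cF$. Let $c_t$ be its code value on $z_{1:t}$. Apply
Lemma~\ref{lem:information} with $\Theta=S$ to the sequence $c_1,O_1,c_2,O_2,\ldots$, where the
$c_t$ are private and the $O_t$ are public. With $I_t:=I(O_t;c_t\mid O_{1:t-1})$, it gives
$\sum_tI_t\le H$.

Condition on $O_{1:t-1}$. Let $\nu$ be the law of $O_t$, and let $\nu_c$ be its law given also
$c_t=c$. Then $\nu_c$ is a mixture of Gaussians with variance $\rho^2$ whose means lie within
$k\eps$ of $(k-1)c$. Let $c'_t$ be the code value of $S'_t/(k-1)$, and put
\[
g:=\min\big\{1,\ \big(|S(z_t)-S'_t(z_t)|-4k\eps\big)_+\big\}.
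\]
If $g>0$, the ranges of the means in $\nu_{c_t}$ and $\nu_{c'_t}$ are at distance at least $g$.
Let $\Phi$ be the standard normal distribution function. Thresholding halfway between the two
ranges shows that
\[
\TV(\nu_{c_t},\nu_{c'_t})\ge2\Phi\Big(\frac g{2\rho}\Big)-1\ge\frac g{3\rho},
\]
where we used $g\le1\le\rho$. The values $c_t$ and $c'_t$ have the same conditional law. By the
triangle inequality and Pinsker's inequality,
$\EE g\le6\rho\,\EE\TV(\nu_{c_t},\nu)\le3\rho\sqrt{2I_t}$. Hence
$w_t(z_t)\le4k\eps+3\rho\sqrt{2I_t}$, and Cauchy--Schwarz completes the proof.
\end{proof}

\subsubsection{Sharing a description among independent runs}
\begin{proof}[Proof of Lemma~\ref{lem:main}]
Take independent runs of Algorithm~\ref{alg:ts} indexed by the points $j$ of the grid $[k]^L$.
Each run has its own environment, drawn from the prior, with reward function $f^j$. Let
$\Theta$ collect these environments. A \emph{line} is a set of $k$ grid points that agree in
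all but one coordinate. There are $Lk^{L-1}$ lines. Each point lies on $L$ of them, and these
have no other point in common. For a line $\ell$ and a point $j\in\ell$, put
\[
F_\ell:=\frac1k\sum_{i\in\ell}f^i\in\cF,\qquad
S_{j,\ell}:=kF_\ell-f^j=\sum_{i\in\ell\setminus\{j\}}f^i.
\]

\textbf{The advice.}
In round $t$, list the following variables in order.
\begin{enumerate}[label=(\alph*),nosep]
\item Public: the menus of all runs.
\item Private: for each line $\ell$, the code values of $F_\ell$ on the $kK$ actions just
displayed in its runs. Each line extends one sequence of actions from round to round. We write
$\widehat F_\ell(z)$ for the value attached to a displayed action $z$.
\item Private: for each $j\in\ell$, a sample $S'_{j,\ell,t}$ from the posterior used in
\eqref{eq:width}, computed from $z^j_{1:t-1}$ and $O_{j,\ell,1:t-1}$ alone.
\item Public: the action $A^j_t$ and then the reward $Y^j_t$, for each run $j$ in turn.
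\item Private: for each $j\in\ell$, the observation
$O_{j,\ell,t}=S_{j,\ell}(z^j_t)+\rho\xi_{j,\ell,t}$, with fresh standard Gaussian noise.
\end{enumerate}
The private variables do not affect the runs, so Lemma~\ref{lem:information} applies. The runs
are independent. Hence, given the public variables before $A^j_t$, the environment of run $j$
has the same posterior as given $\cH^j_t$.

\textbf{The cost of the advice.}
The variables in (b) cost at most $H$ per line over the whole game. Those in (c) cost nothing,
since their law is determined by earlier variables. For $O_{j,\ell,t}$, use the reference law
$\N\big(k\widehat F_\ell(z^j_t)-\bar f^j_t(z^j_t),\rho^2\big)$. Its mean differs from
$S_{j,\ell}(z^j_t)$ by at most $k\eps+|f^j(z^j_t)-\bar f^j_t(z^j_t)|$. For each pair
$j\in\ell$, the variables in (e) therefore cost at most $(k^2\eps^2T+V_T)/\rho^2$ in total.

Let $G^j_t$ be the gain of $Y^j_t$. Gains are nonnegative, so Lemma~\ref{lem:information} gives
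\begin{equation}\label{eq:gain}
\frac1{k^L}\sum_j\sum_{t=1}^TG^j_t\le L\Big(\frac Hk+\frac{V_T+k^2\eps^2T}{\rho^2}\Big).
\end{equation}
Fix a run $j$ whose total gain is at most this average, and drop the superscript $j$.

\textbf{The accuracy of the advice.}
For a displayed action $z$ and a line $\ell\ni j$, clip
$k\widehat F_\ell(z)-S'_{j,\ell,t}(z)$ to $[-\frac12,\frac12]$. The result differs from $f(z)$
by at most
\[
k\eps+\min\{1,|S_{j,\ell}(z)-S'_{j,\ell,t}(z)|\}.
\]
Let $\widetilde f_t(z)$ be a median of these $L$ estimates, and put $b_t(z):=k\eps+4w_t(z)$.
Here $w_t$ is computed from the actions played in run $j$, so $b_t$ is determined by $\cH_t$.

Condition on the whole of run $j$, including its environment. The pairs
$(S_{j,\ell},S'_{j,\ell,t})$ use disjoint sets of other runs and independent noise. They are
therefore independent, and each has the law of $(S,S'_t)$ in \eqref{eq:width}. By Markov's
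inequality, each of the displayed error bounds exceeds $b_t(z)$ with probability at most $1/4$.
By Hoeffding's inequality, at least half of them do so with probability at most
$e^{-L/8}\le1/(KT)$. A union bound over the menu gives an event $\mathsf B_t$ with
$\PP(\mathsf B_t)\le1/T$ such that
\begin{equation}\label{eq:accuracy}
|f(z)-\widetilde f_t(z)|\le b_t(z)+\1_{\mathsf B_t}
\qquad\text{for every displayed action $z$.}
\end{equation}

Let $f^+_t$ be the posterior mean of $f$ given all variables, public and private, that precede
$A_t$. These variables determine $\widetilde f_t$ and $b_t$. Taking conditional expectations in
\eqref{eq:accuracy} gives the same bound for $|f^+_t(z)-\widetilde f_t(z)|$, with
$\1_{\mathsf B_t}$ replaced by its conditional mean. Both bounds hold for the whole menu, so
they hold at $z^\star_t$. Therefore
\begin{equation}\label{eq:advised}
\EE\big[f(z^\star_t)-f^+_t(z^\star_t)\big]
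\le2\EE b_t(z^\star_t)+\frac2T=2\EE b_t(z_t)+\frac2T.
\end{equation}
The equality holds because $A_t$ and $A^\star_t$ have the same law given $\cH_t$.

\textbf{Removing the advice.}
Condition on the public variables before $A_t$, and let $p$ be the common law of $A_t$ and
$A^\star_t$. The random vector $v(a):=f^+_t(z_{t,a})-\bar f_t(z_{t,a})$ lies in a fixed
subspace of $\RR^K$ of dimension at most $r$. Let $(\phi_i)$ be an orthonormal basis of the
image of this subspace in $L^2(p)$. On the support of $p$, we have
$|v(a)|\le\|v\|_{L^2(p)}(\sum_i\phi_i(a)^2)^{1/2}$. Also $\EE\sum_i\phi_i(A^\star_t)^2\le r$.
Since $A_t$ is conditionally independent of $v$, Cauchy--Schwarz gives
\begin{equation}\label{eq:decoupling}
\EE v(A^\star_t)\le\sqrt{r\,\EE\|v\|_{L^2(p)}^2}=\sqrt{r\,\EE v(A_t)^2}.
\end{equation}
By Jensen's inequality, \eqref{eq:decoupling} also holds without the conditioning. The sign
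$Y_t$ has mean $f^+_t(z_t)$ given all earlier variables, and mean $\bar f_t(z_t)$ given the
public ones. Hence \eqref{eq:sign-kl} yields $\EE v(A_t)^2\le2G_t$.

Finally, $\EE f(z_t)=\EE\bar f_t(z_t)=\EE\bar f_t(z^\star_t)$. Adding \eqref{eq:advised} and
\eqref{eq:decoupling} and summing over $t$, we obtain
\[
\EE R_T\le2\,\EE\sum_{t=1}^Tb_t(z_t)+2+\sqrt{2rT\sum_{t=1}^TG_t}.
\]
By Lemma~\ref{lem:width}, $\sum_tb_t(z_t)\le17(k\eps T+\rho\sqrt{HT})$ on every trajectory.
Together with \eqref{eq:gain}, this proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:code}}
\begin{proof}
Let $q_f(z)=\eps\lfloor f(z)/\eps\rfloor$. This takes at most $2/\eps$ grid values. A
\emph{tree for $\mathcal V\subseteq\cF$} is a complete binary tree in which each internal node
carries an action, and its two outgoing edges carry grid values $y_0,y_1$ with
$y_1-y_0\ge4\eps$. We require each root-to-leaf path to agree with $q_f$ for some
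$f\in\mathcal V$. Let $M(\mathcal V)$ be the largest depth of such a tree, with
$M(\emptyset)=-1$.

\textbf{Trees are shallow.}
Put $m=\lceil T\eps^2\rceil\le T$ and $J=\lceil\log_2(1/\eps)\rceil$. We claim that
$M(\cF)<Jm$. Suppose not. Take a tree of depth $Jm$, and color each node by the interval
$[\gamma,2\gamma)$ that contains $y_1-y_0$, where $\gamma\in\{4\eps,8\eps,\ldots\}$. There are
at most $J$ colors.

A colored tree of depth at least $m_1+\cdots+m_J$ contains, for some $i$, a complete binary
tree of depth $m_i$ made of nodes of color $i$, with left and right descendants preserved.
This is trivial if some $m_i=0$. Otherwise, lower $m_i$ by one for the color $i$ of the root,
and apply induction to both subtrees. Either one of them succeeds with another color, or both
succeed with color $i$ and can be joined at the root. We thus obtain a tree for $\cF$ of depth
$m$ whose gaps all lie in one interval $[\gamma,2\gamma)$.

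Draw a uniform path $\beta\in\{0,1\}^m$ in this tree, and let $f_\beta\in\cF$ agree with it.
Fix $f_\circ\in\cF$, put $\lambda=\eps/(8\gamma)$, and let the true function be
$f=(1-\lambda)f_\circ+\lambda f_\beta\in\cF$. The threshold game has $m$ phases of
$h=\lfloor T/m\rfloor$ rounds, and we ignore any remaining rounds. In phase $i$, display the
action $z$ at the $i$th node of the path. Its mean differs from
\[
(1-\lambda)f_\circ(z)+\lambda(y_0+y_1+\eps)/2
\]
by between $3\eps/64$ and $9\eps/64$, with a sign determined by $\beta_i$. As the sure payoff,
use a nearby rational $y$ that depends only on the node, so that $\eps/24\le|f(z)-y|\le\eps/4$
with the same sign.

Let $P$ be the joint law of $\beta$ and the interaction. Let $P_0$ be the law in which each
observed sign has mean $y$ instead. By \eqref{eq:sign-kl},
$\KL(P\|P_0)\le T\eps^2/12\le m/12$. Let $X_i\in[0,1]$ be the fraction of wrong choices in
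phase $i$. Under $P_0$, the bit $\beta_i$ is independent of the earlier bits and of the
learner's view through phase $i$. Thus $X_i$ has conditional mean $1/2$ given the earlier
phases, and Hoeffding's lemma gives $\EE_0e^{u\sum_i(1/2-X_i)}\le e^{u^2m/8}$ for every $u$.
By the variational formula for the divergence,
\[
\EE\sum_{i=1}^mX_i\ge\frac m2-\sqrt{\frac{m\KL(P\|P_0)}2}\ge\frac m4.
\]
Since $mh\ge T/2$, we get $B_T\ge\frac m4\cdot h\cdot\frac\eps{24}\ge\eps T/192$. This
contradicts $\eps T\ge200B_T$ and proves the claim.

\textbf{Shallow trees give a code.}
Start with $\mathcal V=\cF$. At the next action $z$, write
$\mathcal V_y=\{g\in\mathcal V:q_g(z)=y\}$, and let $\widehat y$ be the smallest grid value
that maximizes $M(\mathcal V_y)$. If $|q_f(z)-\widehat y|<4\eps$, report $\widehat y$, which is
within $4\eps$ of $f(z)$. Otherwise make a \emph{correction}: report $q_f(z)$ and replace
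$\mathcal V$ by $\mathcal V_{q_f(z)}$.

At a correction, trees of depth $M(\mathcal V_{q_f(z)})$ for $\mathcal V_{q_f(z)}$ and for
$\mathcal V_{\widehat y}$ can be joined at $z$. Hence $M(\mathcal V)$ drops by at least one.
Since $f$ stays in $\mathcal V$, there are fewer than $Jm$ corrections.

The set $\mathcal V$, and thus $\widehat y$, is determined by the actions and the earlier
reports. With $N=(KT)^2$, let $Q$ put mass $1-1/N$ on $\widehat y$ and spread the rest evenly
over the other grid values. The total cost on a sequence of length $N$ is at most
\[
2+Jm\log(2N/\eps)\le CT\eps^2\log^2(KT).\qedhere
\]
\end{proof}

\section{Noise Extensions}\label{app:noise}
Suppose that $Y_t$ is $f(z_t)$ plus standard Gaussian noise, as in \citet{jin2026}. Then
\eqref{eq:upper} remains valid with $\kappa=K\log(KT)$.

To see this, let the learner keep only $\sign(Y_t)$. This sign has mean $\psi(f(z_t))$, where
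$\psi=2\Phi-1$ has slope between $0.7$ and $0.8$ on $[-\frac12,\frac12]$. Define simple
environments with these sign rewards. Lemmas~\ref{lem:duality} and~\ref{lem:width} are
unchanged. In the proofs of Lemmas~\ref{lem:variance} and~\ref{lem:main}, take all posterior
means of $\psi\circ f$ in place of $f$. Use $\psi\circ\widetilde f_t$ as the estimate in
\eqref{eq:accuracy}, and use $\psi^{-1}\circ\bar f_t$ in the reference law for (e). Inequality
\eqref{eq:decoupling} holds with $K$ in place of $r$. The errors and the regret measured
through $\psi$ are within constant factors of those measured through $f$, so only the constants
change.

In this model, the lower bound $\Omega(K^{1/4}\sqrt{dT})$ of \citet[Theorem~1]{jin2026} holds
for linear classes with $2\le K\le d$ and $T\ge d^2$. It matches the first term of
\eqref{eq:upper} up to logarithmic factors. The last term is needed for the class of all
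functions bounded by $\eps$ on an infinite action set, since every menu can consist of new
actions.

\end{document}
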